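# Undecidability of Integer Programming in Reverse Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm decides whether a rational polyhedron contains an integer point outside finitely many given convex semialgebraic sets, even in a fixed dimension. In fact, every recursively enumerable set is a projection of such a set of integer points. This remains true under any one of three restrictions: all nonlinear constraints have the form $xy\le z^2$, only three convex sets are removed, or the removed sets have pairwise disjoint closures. In contrast, the problem is decidable for one removed set, and for any number of sets with rational polyhedral recession cones. An algorithm for two removed sets would make Roth's theorem effective.

## 1 Introduction

Let $P\subseteq\mathbb R^n$ be a rational polyhedron and let $C_1,\dots,C_m$ be open convex semialgebraic sets. *Reverse convex integer programming* asks for a point of

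$$\big(P\setminus(C_1\cup\dots\cup C_m)\big)\cap\mathbb Z^n.\tag{1}$$

Typically $C_i=\{f_i<0\}$ for a convex function $f_i$, so that the constraints read $f_i\ge0$.

Hildebrand and Göß [1] solve this problem in polynomial time in fixed dimension under two hypotheses. The polyhedron is bounded, and the sets come with a *Boundary Hyperplane Cover*: finitely many hyperplanes that together contain every $\partial C_i\cap\partial C_j$ with $i\ne j$. For unbounded $P$, they note that Pell's equation can force very long solutions. This leaves open whether the unbounded problem has an algorithm at all. We show that it does not.

The usual reduction from Hilbert's tenth problem does not apply. It needs both halves of $y=x^2$, and only $y\le x^2$ is reverse convex. Bounded continuous auxiliary variables cannot supply the other half, because a polytope minus finitely many open convex sets has a polyhedral convex hull [2]. We obtain the missing half from the arithmetic of the lattice.

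### 1.1 Literature: Decidability of integer feasibility

**Convex sets.** Khachiyan and Porkolab [3] decide integer feasibility for every convex semialgebraic set, bounded or not, in polynomial time in fixed dimension. This covers polyhedra with algebraic coefficients, and systems of constraints $xy\ge z^2$ in nonnegative variables.

**Non-convex sets.** Jeroslow [4] deduced from the solution of Hilbert's tenth problem [5] that general quadratic constraints are undecidable. A single quadratic inequality over a rational polyhedron gives a problem in NP [6]. Ari and Hildebrand [7] recently solved bounded integer quadratic programming in polynomial time in fixed dimension. Ari, Del Pia and Hildebrand [8] study cubic objectives on unbounded polyhedra, where equations of Pell type again produce exponentially long solutions.

### 1.2 Literature: One-sided constraints and sparse sequences

The closest decidability results concern linear systems over $\mathbb N$ with constraints $z\le xy$. These are decidable [9] and were recently shown to be NEXPTIME-complete [10]. With the reverse convex constraints $y\le x^d$, the problem is in NP [11].

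Our reductions borrow two ideas from logic. Denef [12] and Pheidas [13] recover multiplication from addition and multiplication by powers of a prime. Lemma 13 adapts their argument, using a classical congruence for Pell numbers [5]. Hieronymi [14] uses the density of quotients of two geometric sequences to define $\mathbb Z$ in an expansion of the real field, and we use the same density in Theorem 11. His definition needs alternating quantifiers, as do the undecidability results for linear arithmetic with algebraic scalars in [15].

### 1.3 Contributions

Our main result, Theorem 17, represents every recursively enumerable set as a projection of a set (1). Feasibility is therefore undecidable in a fixed dimension, and the size of a smallest solution has no computable bound. We prove this in three settings.

* **Second-order cones.** All nonlinear constraints are $xy\le z^2$ in nonnegative variables. Both $xy\ge z^2$ and $xy\ge z$ give decidable problems.
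* **Three removed sets.** One of them is a halfspace. With a single removed set, the problem is solvable in polynomial time in fixed dimension.
* **Disjoint removed sets.** The closures of the $C_i$ are pairwise disjoint, so the empty family is a Boundary Hyperplane Cover. Thus boundedness is essential in [1].

The last construction also shows that concave minimization over the integer points of a polyhedron with algebraic coefficients is undecidable. On the positive side, we reduce (1) to the bounded case whenever the $C_i$ have rational polyhedral recession cones. We do not settle the case $m=2$, but we show that an algorithm for it would make Roth's theorem effective.

### 1.4 Outline

Section 2 collects notation and standard facts. Section 3 treats the decidable cases and the case $m=2$. Sections 4, 5 and 6 contain the three constructions, and Section 7 combines them.

## 2 Preliminaries

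### 2.1 Notation

We write $\mathbb N=\{0,1,2,\dots\}$, and $\|\cdot\|$ is the Euclidean norm. A *projection* deletes some of the coordinates. Semialgebraic sets are given by quantifier-free formulas with densely encoded integer polynomials. By quantifier elimination, real algebraic coefficients define the same class of sets.

For a non-empty open convex set $C$, let $\operatorname{rec}(C)=\{\mathbf r: C+\mathbf r\subseteq C\}$. If $C$ contains a half-line in direction $\mathbf r$, then $\mathbf r\in\operatorname{rec}(C)$.

### 2.2 Diophantine Sets and Pell Equations

**Theorem 1 (Davis, Putnam, Robinson, Matiyasevich; see [5]).** *Every recursively enumerable set $E\subseteq\mathbb N^k$ is a projection of $\{\mathbf w\in\mathbb N^l:p(\mathbf w)=0\}$ for some integer polynomial $p$.*

Since $2ab=(a+b)^2-a^2-b^2$, additional variables let us replace $p=0$ by linear equations and equations $b=a^2$.

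For a non-square $d\ge2$, the solutions in $\mathbb N^2$ of $x^2-dy^2=1$ are given by $x_k+y_k\sqrt d=\varepsilon_d^k$ for $k\ge0$, where $\varepsilon_d>1$. They satisfy

$$x_k=\tfrac12(\varepsilon_d^k+\varepsilon_d^{-k}),\qquad x_{2k}=2x_k^2-1,\qquad x_{k+1}\ge x_1x_k>\sqrt d\,x_k.\tag{2}$$

Put $\mathcal X_d=\{x_k:k\ge0\}$. The numbers $\varepsilon_2=3+2\sqrt2$, $\varepsilon_3=2+\sqrt3$ and $\varepsilon_6=5+2\sqrt6$ are less than $10$.

### 2.3 Tools

We use two classical approximation theorems.

* *Dirichlet.* For reals $\alpha_1,\alpha_2,\alpha_3$ and an integer $N\ge1$, there are integers $p_i$ and $1\le q\le N^3$ with $|q\alpha_i-p_i|\le1/N$ for all $i$.
* *Kronecker.* If $\alpha,\beta>1$ are multiplicatively independent, then every non-empty open interval in $(0,\infty)$ contains $\alpha^k/\beta^l$ for arbitrarily large $k$ and $l$.

Let $Q$ be a polyhedron with real algebraic coefficients. A *scale* on $Q$ is an integer polynomial $\rho$ such that $\rho\ge2$ and $\|\mathbf z\|\le\rho(\mathbf z)^c$ on $Q$, for some constant $c$. A function is *regular* on $Q$ if it is a quotient of polynomials with real algebraic coefficients whose denominator has no zero on $Q$.

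**Lemma 2 (Growth and Gaps).** *Let $\rho$ be a scale on $Q$.*

1. *Every continuous semialgebraic function on $Q$ is bounded in absolute value by a power of $\rho$.*
2. *If $g$ is regular, there is a constant $c$ such that $g(\mathbf z)=0$ or $|g(\mathbf z)|>\rho(\mathbf z)^{-c}$ for each $\mathbf z\in Q\cap\mathbb Z^n$.*

*Proof.* A continuous semialgebraic function on a closed set grows at most polynomially [16, Proposition 2.6.2]. This gives the first statement.

For the second, scale the numerator of $g$ so that its coefficients are integers of a number field. Its value at $\mathbf z$ is an integer of that field, and all conjugates of this value are bounded by a power of $\rho$. If the value is non-zero, the product of the conjugates has absolute value at least one. The denominator is also bounded by a power of $\rho$, and the claim follows. ∎

## 3 Simple and Hard Cases

### 3.1 Simple Case: One Removed Set

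The integer hull argument for polytopes, recalled in [1], extends directly.

**Proposition 3.** *For $m=1$, feasibility of (1) is decidable, in polynomial time when $n$ is fixed.*

*Proof.* By treating each orthant separately, assume that $P$ contains no line. Write its integer hull as $\operatorname{conv}(V)+\operatorname{cone}(W)$ with finite $V,W\subseteq\mathbb Z^n$. This takes polynomial time for fixed $n$ [17].

If some $\mathbf v\in V$ lies outside $C_1$, it is feasible. If some half-line $\mathbf v+\mathbb R_{\ge0}\mathbf w$ with $\mathbf w\in W$ leaves $C_1$, it never returns, so it contains a feasible integer point. Otherwise the integer hull lies in $C_1$. Each test involves at most one real variable. ∎

### 3.2 Simple Case: Rational Recession Cones

**Theorem 4 (Short Solutions).** *Suppose the input includes integer matrices $A_i$ such that $\operatorname{rec}(C_i)=\{\mathbf r:A_i\mathbf r\le\mathbf 0\}$ whenever $C_i\neq\emptyset$. If (1) is non-empty, it contains a point whose encoding size is bounded by a polynomial in the input size. The polynomial is computable from $n$. In particular, feasibility is decidable.*

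*Proof.* We use induction on $n$, the case $n=0$ being trivial. Write $P=\{\mathbf x:A_0\mathbf x\le\mathbf b\}$ with integer data, and discard empty sets $C_i$. Call a number *short* if its encoding size is polynomially bounded for fixed $n$.

Each $C_i$ contains a point $\mathbf c_i$ whose norm is at most a short integer [18, Chapter 13]. Choose a short integer $\Delta$ bounding the absolute values of the entries of $\mathbf b$ and of all $A_i\mathbf c_i$. Let $\mathbf x^*$ lie in (1), and consider the non-zero rows $\mathbf a$ of $A_0,\dots,A_m$.

**Case 1: some such row has $|\mathbf a^\top\mathbf x^*|\le\Delta$.** Parametrize the integer points of the hyperplane $\mathbf a^\top\mathbf x=\mathbf a^\top\mathbf x^*$ as $\mathbf x_0+U\mathbf y$, with $\mathbf y\in\mathbb Z^{n-1}$ and short data. The preimage of $C_i$ is open and convex. If it is non-empty, its recession cone is $\{\mathbf r:A_iU\mathbf r\le\mathbf0\}$. The induction hypothesis applies.

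**Case 2: all such rows have $|\mathbf a^\top\mathbf x^*|>\Delta$.** The system $\operatorname{sign}(\mathbf a^\top\mathbf x^*)\,\mathbf a^\top\mathbf r\ge1$, over all these rows, is solved by $\mathbf x^*$. Hence it has a short integer solution $\mathbf r$.

Every non-zero row of $A_0$ has $\mathbf a^\top\mathbf x^*\le\Delta$, and so $\mathbf a^\top\mathbf x^*<0$. Thus $t\mathbf r\in P$ for $t\ge\Delta$.

Since $\mathbf x^*\notin\mathbf c_i+\operatorname{rec}(C_i)$, some row of $A_i$ has $\mathbf a^\top\mathbf x^*>\mathbf a^\top\mathbf c_i\ge-\Delta$. For this row $\mathbf a^\top\mathbf r\ge1$, so $\mathbf r\notin\operatorname{rec}(C_i)$. Therefore $\{t\ge0:t\mathbf r\in C_i\}$ is bounded. By the root bound for univariate polynomials, it is bounded by a short integer. So $t\mathbf r$ lies in (1) for some short integer $t$. ∎

The hypothesis holds for bounded sets. It also holds for $C_i=\{f<0\}$ with $f$ a convex polynomial. Indeed, a convex univariate polynomial that is bounded above on a half-line is affine, so the recession cone is $\{\mathbf r:\nabla^2f\,\mathbf r\equiv\mathbf0,\ \nabla f(\mathbf0)^\top\mathbf r\le0\}$. A related rationality condition yields short solutions for cubic objectives in [8].

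### 3.3 Hard Case: Two Removed Sets

Let $\alpha$ be a real algebraic irrational and let $\kappa>1$ be rational. Roth's theorem says that $|q\alpha-p|\le q^{-\kappa}$ has finitely many integer solutions with $q\ge1$ [19]. No general method for bounding them is known.

**Proposition 5.** *An algorithm for (1) with $n=m=2$ would compute a bound on these solutions from $\alpha$ and $\kappa$.*

*Proof.* The two sets $\{(p,q):q>0,\ \pm(q\alpha-p)>q^{-\kappa}\}$ are open, convex and semialgebraic. Remove them from $P=\{q\ge N\}$ for $N=1,2,\dots$ until the algorithm reports infeasibility. By Roth's theorem, this eventually happens. ∎

## 4 Polyhedron Minus Second-Order Cones

**Definition 6.** A subset of $\mathbb N^k$ is *reverse conic* if it is a projection of the set of solutions in $\mathbb N^n$ of finitely many rational linear inequalities and inequalities $z_az_b\le z_c^2$ between three of the variables.

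Each nonlinear constraint removes the open convex cone $\{z_a>0,\ z_az_b>z_c^2\}$. Reverse conic relations are closed under conjunction and existential quantification. By adding variables, we may impose $\lambda\cdot\mu\le\nu^2$ for any integer affine forms $\lambda,\mu,\nu$ that are constrained to be nonnegative.

Our goal is to express $y\ge x^2$. We first do so up to a constant factor, then exactly on a sparse set, and finally everywhere.

### 4.1 Squaring up to a Constant Factor

**Lemma 7.** *For a non-square $d\ge2$, the relations $u\ge v\sqrt d$, $u\le v\sqrt d$ and $u^2-dv^2=1$ on $\mathbb N^2$ are reverse conic.*

*Proof.* The first two are $v\cdot dv\le u^2$ and $u\cdot du\le(dv)^2$. For the third, impose

$$u\ge1,\qquad v\cdot dv\le u^2,\qquad (u-1)\cdot d(u+1)\le(dv)^2.$$

The last two inequalities say that $0\le u^2-dv^2\le1$. The value $0$ is impossible for $u\ge1$. ∎

The source of superlinear growth is that a good common denominator for $\sqrt2,\sqrt3,\sqrt6$ must be large. The following is an explicit case of Perron's classical norm argument; see [19].

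**Lemma 8.** *Let $q\ge1$ and $p_2,p_3,p_6\ge0$ be integers, and let $\delta=\max_d|q\sqrt d-p_d|$. Then $q\delta^3\ge2^{-16}$.*

*Proof.* We may assume $\delta\le1$. The number

$$\eta=6\Big(q+\frac{p_2}{\sqrt2}+\frac{p_3}{\sqrt3}+\frac{p_6}{\sqrt6}\Big)$$

is a positive algebraic integer in $\mathbb Q(\sqrt2,\sqrt3)$. Since $\sum_d|p_d/\sqrt d-q|\le2\delta$, we have $\eta\le24q+12\delta\le36q$.

Each of the three other conjugates changes the signs of exactly two of the fractions, so it has absolute value at most $12\delta$. The norm of $\eta$ is a non-zero integer. Hence $1\le36q(12\delta)^3\le2^{16}q\delta^3$. ∎

**Lemma 9 (Approximate Squaring).** *There is a reverse conic set $G\subseteq\mathbb N^2$ such that, for $t\ge1$,*

$$w\ge t^2\ \Longrightarrow\ (t,w)\in G\ \Longrightarrow\ w\ge2^{-19}t^2.$$

*Proof.* Let $(t,w)\in G$ if there is an integer $q\ge1$ with $tq\le(2^{11}w)^2$ and, for each $d\in\{2,3,6\}$, there are $p_d,u_d,v_d\in\mathbb N$ with

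$$u_d^2-dv_d^2=1,\qquad t\le u_d\le p_d,\qquad v_d\le q,\tag{3}$$

$$(q+v_d)\sqrt d\le p_d+u_d,\qquad p_d-u_d\le(q-v_d)\sqrt d.\tag{4}$$

This set is reverse conic by Lemma 7. Given (3), condition (4) is equivalent to

$$|q\sqrt d-p_d|\le u_d-v_d\sqrt d=\frac1{u_d+v_d\sqrt d}.\tag{5}$$

Suppose $(t,w)\in G$. The right side of (5) is at most $1/t$, so Lemma 8 gives $q\ge2^{-16}t^3$. Then $2^{22}w^2\ge2^{-16}t^4$, which proves the second implication.

Now suppose $w\ge t^2$. Let $u_d+v_d\sqrt d$ be the least power of $\varepsilon_d$ that is at least $2t$. Then $u_d\ge t$ and $u_d+v_d\sqrt d<20t$. Dirichlet's theorem with $N=2^7t$ gives $1\le q\le2^{21}t^3$ and integers $p_d$ with $|q\sqrt d-p_d|\le1/N$.

Thus (5) holds, and $tq\le(2^{11}w)^2$. Also $p_d\ge q$, and Lemma 8 gives $q\ge2^{-16}N^3>20t$. So (3) holds as well. ∎

### 4.2 Exact Squaring

**Lemma 10 (Powers of Pell Numbers).** *For a non-square $d>2^{40}$, the set $\{(B,B^2,B^4):B\in\mathcal X_d\}$ is reverse conic.*

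*Proof.* Consider the reverse conic conditions

$$B\in\mathcal X_d,\qquad 2s-1\in\mathcal X_d,\qquad s\cdot1\le B^2,\qquad(B,s)\in G.$$

For $B=x_k$, they hold with $s=B^2$, by (2). Conversely, suppose they hold with $B=x_k$ and $2s-1=x_l$. Then

$$2^{-20}x_{2k}<2^{-19}B^2\le s\le x_l\le2B^2-1=x_{2k}.$$

Consecutive elements of $\mathcal X_d$ differ by a factor greater than $2^{20}$. Hence $l=2k$ and $s=B^2$.

The same conditions, applied to $2s-1\in\mathcal X_d$, define $s'=(2s-1)^2$. Then $B^4$ is given by the linear expression $(s'+4s-1)/4$. ∎

**Theorem 11 (The Parabola).** *The set $\{(x,y)\in\mathbb N^2:y=x^2\}$ is reverse conic. Consequently, every recursively enumerable set is reverse conic.*

*Proof.* Put $d=2\cdot2^{40}$ and $d'=3\cdot2^{40}$. We claim that $y=x^2$ if and only if there are $A\in\mathcal X_d$ and $B,T\in\mathcal X_{d'}$ with

$$y\le x^2,\qquad T\ge x+4,\qquad B\ge T^4,\qquad 2A\le B^2,\tag{6}$$

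$$B^2-2A\le(B-x)^2,\qquad B^4+4A^2\le(B^2+2y+1)^2.\tag{7}$$

By Lemma 10, we may treat $A^2,B^2,B^4,T^4$ as variables. Every condition is then linear or of the form $\lambda\cdot1\le\nu^2$ with $\lambda,\nu\ge0$. So the relation is reverse conic. Expanding shows that (7) is equivalent to

$$\frac AB\ge x-\frac{x^2}{2B},\qquad\Big(\frac AB\Big)^2\le y+\frac12+\frac{(2y+1)^2}{4B^2}.\tag{8}$$

Suppose (6) and (8) hold. Then $x^3/B\le1/4$ and $2y+1\le2T^2\le B/8$. The lower bound on $A/B$ is nonnegative, and squaring it gives

$$x^2-\frac14\le\Big(\frac AB\Big)^2\le y+\frac12+\frac1{256}.$$

Thus $x^2<y+1$. Together with $y\le x^2$, this gives $y=x^2$.

Conversely, let $y=x^2$ and choose $T\in\mathcal X_{d'}$ with $T\ge x+4$. The positive powers of $\varepsilon_d$ and $\varepsilon_{d'}$ are irrational elements of $\mathbb Q(\sqrt2)$ and $\mathbb Q(\sqrt3)$, respectively. So these two numbers are multiplicatively independent. By Kronecker's theorem and (2), we can choose $A$ and $B\ge T^4$ with

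$$x<A/B<\sqrt{x^2+1/2}.$$

Then (8) holds, and $2A\le2(x+1)B\le B^2$. This proves the claim.

The last statement follows from Theorem 1. ∎

## 5 Polyhedron Minus Three Convex Sets

The construction above uses many constraints. To use only three, we pack a sequence of tests into one convex function.

### 5.1 Lexicographic Convexification

**Lemma 12.** *Split the variables into blocks $\mathbf z=(\mathbf z^0,\dots,\mathbf z^r)$, and let $\rho$ be a scale on $Q$ that depends only on $\mathbf z^0$. For $j=0,\dots,r$, let $g_j$ be a regular function of $\mathbf z^0,\dots,\mathbf z^j$ whose Hessian with respect to $\mathbf z^j$ is positive definite throughout $Q$. Then there are $K_1,\dots,K_r\in\mathbb N$ such that*

$$F=g_0+\sum_{j=1}^r\rho^{-K_j}g_j$$

*is convex on $Q$ and has the following sign property. At each integer point of $Q$, the sign of $F$ is that of the first non-zero value among $g_0,\dots,g_r$, and $F=0$ if there is none.*

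No convexity of $g_j$ in the earlier blocks is required.

*Proof.* We construct the partial sums $F_j$ inductively, starting from $F_0=g_0$. Each will have the sign property and a positive definite Hessian in $(\mathbf z^0,\dots,\mathbf z^j)$ throughout $Q$.

Let $\mathbf y=(\mathbf z^0,\dots,\mathbf z^{j-1})$ and $F_j=F_{j-1}+\rho^{-K}g_j$, with $K\ge1$. Since $\rho$ does not depend on $\mathbf z^j$,

$$\nabla^2(\rho^{-K}g_j)=\rho^{-K}\begin{pmatrix}U&V\\V^\top&\nabla^2_{\mathbf z^j}g_j\end{pmatrix}.$$

The entries of $U$ and $V$ are polynomials of degree at most two in $K$, with regular functions as coefficients. By Lemma 2, there is a constant $c$, independent of $K$, such that on $Q$

$$\|U\|,\|V\|\le M:=K^2\rho^c,\qquad\nabla^2_{\mathbf y}F_{j-1}\succeq\rho^{-c}I,\qquad\nabla^2_{\mathbf z^j}g_j\succeq\rho^{-c}I.$$

For the last two bounds, we apply that lemma to the reciprocal of the least eigenvalue.

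Consider a direction $(\mathbf p,\mathbf q)$ in the variables $(\mathbf y,\mathbf z^j)$. We have

$$2M\|\mathbf p\|\|\mathbf q\|\le2M^2\rho^c\|\mathbf p\|^2+\tfrac12\rho^{-c}\|\mathbf q\|^2,\qquad M+2M^2\rho^c\le3K^4\rho^{3c}.$$

So the second derivative of $F_j$ in this direction is at least

$$\big(\rho^{-c}-3K^4\rho^{3c-K}\big)\|\mathbf p\|^2+\tfrac12\rho^{-K-c}\|\mathbf q\|^2.$$

As $\rho\ge2$, this form is positive definite on all of $Q$ once $2^{K-4c}>3K^4$.

By Lemma 2 again, there is a constant $c'$ such that $|g_j|\le\rho^{c'}$ on $Q$, and $|F_{j-1}|>\rho^{-c'}$ at every integer point of $Q$ where $F_{j-1}\neq0$. Take $K\ge2c'$ as well. Then $F_j$ has the sign of $F_{j-1}$ at these points, and the sign of $g_j$ at the remaining integer points. ∎

### 5.2 Linear Systems with Pell Coefficients

Let $\mathcal Y=\{y_k:k\ge1\}$, where $x_k+y_k\sqrt2=\varepsilon_2^k$.

**Lemma 13.** *For every recursively enumerable $E$, there are integer polynomials $\chi_1,\dots,\chi_e$ in $(\mathbf v,\mathbf w)$, affine in $\mathbf w$, such that $E$ is a projection of*

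$$\{(\mathbf v,\mathbf w)\in\mathcal Y^r\times\mathbb N^l:\chi_1=\dots=\chi_e=0\}.\tag{9}$$

*Proof.* By Theorem 1, it suffices to express $b=a^2$. We require $t,v,v'\in\mathcal Y$ and $q_1,q_2\in\mathbb N$ with

$$a+b\le t,\qquad 4t^2<v,$$

$$v'=(2a+1)v+q_1v^2,\qquad v'^2=(4b+4a+1)v^2+q_2v^3.$$

With slack variables, this system has the required form. The equations imply $(2a+1)^2\equiv4b+4a+1\pmod v$. So $v$ divides $4(a^2-b)$, whose absolute value is at most $4t^2<v$. Hence $b=a^2$.

Conversely, let $b=a^2$. Choose $t$ and $v=y_k$ satisfying the inequalities, and let $v'=y_{(2a+1)k}$. Expand $(x_k+v\sqrt2)^{2a+1}$ and use $x_k^2=1+2v^2$. This shows that $v'/v$ equals $2a+1$ plus a nonnegative multiple of $v$. We obtain $q_1$ from this, and $q_2$ by squaring. ∎

### 5.3 The Construction

**Theorem 14 (Three Removed Sets).** *Every recursively enumerable set is a projection of a set (1) in which $m=3$ and $C_1$ is a halfspace.*

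*Proof.* We represent the set (9). One large Pell pair $(X,Y)$ will provide an approximation $X/Y$ of $\sqrt2$ that serves all the other Pell pairs. Use the blocks

$$\mathbf z^0=(X,Y),\qquad\mathbf z^1=(u_j,v_j,s_j)_{j=1}^r,\qquad\mathbf z^2=\mathbf w,$$

and define $P$ by

$$X\ge\tfrac52,\qquad\tfrac12\le Y,u_j,v_j,s_j\le X+\tfrac12,\qquad-\tfrac12\le w_i\le X+\tfrac12.$$

All integer points of $P$ are interior, and $X$ is a scale on $P$.

**The functions.** For $x>0$, let

$$\varphi(x,y)=\frac{2y^2+1}x-x=\frac{1-(x^2-2y^2)}x.$$

Its Hessian has diagonal entry $4/x$ and determinant $8/x^4$, so it is positive definite. For positive integers with $x\ge\sqrt2y$, we have $\varphi\le0$, with equality exactly when $x^2-2y^2=1$. Put

$$\psi_j=u_jY-v_jX-s_j,\qquad h_1=\sum_{j=1}^r\big(\varphi(u_j,v_j)+\psi_j^2\big),\qquad h_2=\|\mathbf w\|^2.$$

Choose $c\in\mathbb N$ such that all $|\psi_j|$, all $|\chi_i|$, $|h_1|$ and $|h_2|$ are less than $X^c$ on $P$. Define

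$$g_0=\varphi(X,Y),\qquad g_1^\pm=h_1\pm\sum_{j=1}^rX^{cj}\psi_j,\qquad g_2^\pm=h_2\pm\sum_{i=1}^eX^{ci}\chi_i.$$

Suppose that some $\psi_j$ is non-zero at an integer point of $P$, and take the least such $j$. Reducing modulo $X^{c(j+1)}$ shows that the first sum is non-zero. It is also a multiple of $X^c$, so one of $g_1^+,g_1^-$ is negative. In the same way, one of $g_2^+,g_2^-$ is negative if some $\chi_i\neq0$.

**Convexity.** The two sums are affine in $\mathbf z^1$ and $\mathbf z^2$, respectively. The Hessian of $h_2$ in $\mathbf z^2$ is $2I$. The Hessian of $h_1$ in $\mathbf z^1$ is a sum of positive semidefinite terms. A null direction has zero components in $u_j,v_j$ because of $\varphi$, and then in $s_j$ because of $\psi_j^2$. So this Hessian is positive definite.

Apply Lemma 12 to $(g_0,g_1^+,g_2^+)$ and to $(g_0,g_1^-,g_2^-)$. This gives convex functions $F^+$ and $F^-$ on $P$. Set

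$$C_1=\{X<\sqrt2Y\},\qquad C_2=\{\mathbf z\in\operatorname{int}P:F^+<0\},\qquad C_3=\{\mathbf z\in\operatorname{int}P:F^-<0\}.$$

**Points of (1) project into (9).** At a point of (1), we have $X\ge\sqrt2Y$, so $g_0\le0$. Since $F^\pm\ge0$, the sign property forces $g_0=0$ and then $g_1^\pm\ge0$. Hence all $\psi_j$ vanish.

As $s_j\ge1$, we get $u_j/v_j>X/Y>\sqrt2$. So $g_1^\pm=\sum_j\varphi(u_j,v_j)$ is a sum of nonpositive terms, and all of them must vanish. Thus $v_j\in\mathcal Y$ and $g_1^\pm=0$. The sign property now gives $g_2^\pm\ge0$, so all $\chi_i$ vanish.

**Points of (9) lift to (1).** Write $v_j=y_{k_j}$ and put $u_j=x_{k_j}$. Take $(X,Y)=(x_k,y_k)$, where $k>\max_jk_j$ and $x_k\ge\max_iw_i$. Put

$$s_j=u_jY-v_jX=y_{k-k_j},$$

which lies between $1$ and $X$. The resulting point is in $P\setminus C_1$. It has $g_0=g_1^\pm=0$ and $g_2^\pm=\|\mathbf w\|^2\ge0$, so $F^\pm\ge0$. ∎

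## 6 Polyhedron Minus Disjoint Convex Sets

We first show that Proposition 3 depends on the rationality of $P$.

**Theorem 15 (One Constraint on an Algebraic Polyhedron).** *For every recursively enumerable $E$, there are a polyhedron $Q$ with coefficients in a real cubic field and a regular convex function $F$ on $Q$ such that $E$ is a projection of $\{\mathbf z\in Q\cap\mathbb Z^n:F(\mathbf z)\ge0\}$.*

*Proof.* Let $\theta=2\cos(2\pi/7)$, so that $\mathbb Q(\theta)$ is a totally real Galois cubic field. Identify $\mathbb Z[\theta]$ with $\mathbb Z^3$. The embeddings $\sigma_1,\sigma_2,\sigma_3$ extend to independent linear forms on $\mathbb R^3$.

**Density of units.** By Dirichlet's unit theorem, the vectors $(\log\sigma_1\xi,\log\sigma_2\xi)$, for totally positive units $\xi$, form a lattice in $\mathbb R^2$. The first coordinate is injective on this lattice, so its image is dense in $\mathbb R$. By discreteness, the lattice contains vectors with arbitrarily small first coordinate and arbitrarily large positive second coordinate. Hence there are totally positive units with $\sigma_1\xi$ in any prescribed open interval of $(0,\infty)$ and with $\sigma_2\xi\ge4$.

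**The polyhedron.** Take $p$ from Theorem 1. Use the blocks $\mathbf z^0=(\xi_1,\dots,\xi_l)\in(\mathbb R^3)^l$ and $\mathbf z^1=\mathbf w$. Write

$$(\alpha_i,\beta_i,\gamma_i)=(\sigma_1\xi_i,\sigma_2\xi_i,\sigma_3\xi_i),\qquad e_i=w_i+1-\alpha_i.$$

Define $Q$ by

$$\alpha_i\ge\tfrac12,\quad\beta_i\ge\tfrac12,\quad\gamma_i\ge0,\quad\gamma_i\le\tfrac12,\quad e_i\ge0,\quad e_i\le\tfrac12\qquad(i=1,\dots,l).\tag{10}$$

The polynomial $2+\|\mathbf z^0\|^2$ is a scale on $Q$. Integer points of $Q$ have $\mathbf w\in\mathbb N^l$.

**The functions.** Let $u_i=1/(\alpha_i\beta_i)-\gamma_i$, which exceeds $-1/2$ on $Q$. Let $M$ be an integer polynomial in $\boldsymbol\alpha$ that bounds the absolute values of all first partial derivatives of $p$ on $\boldsymbol\alpha-\mathbf1+[0,1]^l$. Put

$$g_0=\sum_i(u_i+u_i^2),\qquad g_1=\tfrac14-p(\boldsymbol\alpha-\mathbf1)^2-M\sum_ie_i-\sum_i(e_i-e_i^2).$$

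The Hessian of $u_i+u_i^2$ is $(1+2u_i)\nabla^2u_i+2\nabla u_i\nabla u_i^\top$. It is positive definite in $\xi_i$, because $1/(\alpha_i\beta_i)$ has a positive definite Hessian in $(\alpha_i,\beta_i)$ and $\partial u_i/\partial\gamma_i=-1$. The Hessian of $g_1$ in $\mathbf w$ is $2I$. Let $F$ be given by Lemma 12.

**Correctness.** At an integer point of $Q$, the norm $\alpha_i\beta_i\gamma_i$ is a positive integer. So $u_i\le0$, with equality exactly when $\xi_i$ is a unit. Since $u_i+u_i^2$ has the sign of $u_i$, we have $F\ge0$ if and only if all $\xi_i$ are units and $g_1\ge0$.

If $g_1\ge0$, the mean value theorem gives

$$|p(\mathbf w)|\le|p(\boldsymbol\alpha-\mathbf1)|+M\sum_ie_i\le\tfrac12+\tfrac14,$$

so $p(\mathbf w)=0$.

Conversely, let $\mathbf w\in\mathbb N^l$ be a zero of $p$, and let $0<\eta<1/2$. Choose totally positive units with $0<e_i<\eta$ and $\beta_i\ge4$. Then (10) holds. As $\eta\to0$, the value of $M$ stays bounded and $g_1\to1/4$. So $F\ge0$ for small $\eta$. ∎

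**Theorem 16 (Disjoint Removed Sets).** *Every recursively enumerable set is a projection of a set (1) in which the $C_i$ have pairwise disjoint closures.*

*Proof.* Take $Q$ and $F$ from the preceding proof. Write the inequalities (10), in the displayed order, as $\ell_1\ge0,\dots,\ell_N\ge0$.

We claim that an integer point with $\ell_1,\dots,\ell_{j-1}>0$ has $\ell_j\ne0$. An algebraic integer cannot equal $1/2$, so only $\gamma_i=0$ and $e_i=0$ need checking. The first forces $\xi_i=0$, contrary to $\alpha_i>1/2$. The second forces $\xi_i\in\mathbb Z$, contrary to $\gamma_i<1/2<\alpha_i$. In particular, all integer points of $Q$ are interior.

Since $Q$ contains no line, there are $n$ independent rational linear forms that are bounded below on $Q$. So $Q$ lies in a rational polyhedron $P$ that contains no line. Choose an integer affine function $\lambda$ with $\lambda\ge2+\|\mathbf z\|$ on $P$. By Lemma 2, there is $K\in\mathbb N$ such that $\ell_j=0$ or $|\ell_j|>\lambda^{-K}$, for every $j$ and every integer point of $P$. Define the open convex sets

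$$C_j=\{\lambda>1,\ \ell_1>0,\dots,\ell_{j-1}>0,\ \ell_j+\lambda^{-K}<0\}\qquad(j=1,\dots,N),$$

$$C_{N+1}=\{\mathbf z\in\operatorname{int}Q:F<0\}.$$

We have $\ell_j<0$ on the closure of $C_j$, and $\ell_j\ge0$ on the closure of every later set. So the closures are pairwise disjoint.

Consider an integer point of $P\setminus Q$, and let $j$ be the first index with $\ell_j\le0$. By the claim and the choice of $K$, the point lies in $C_j$. The sets $C_1,\dots,C_N$ do not meet $Q$. Hence (1) equals $\{\mathbf z\in Q\cap\mathbb Z^n:F\ge0\}$. ∎

## 7 Undecidability of Reverse Convex Integer Programming

**Theorem 17 (Undecidability in Fixed Dimension).** *Impose any one of the following restrictions on (1):*

* *(a) $P\subseteq\mathbb R^n_{\ge0}$, and each $C_i$ has the form $\{z_a>0,\ z_az_b>z_c^2\}$;*
* *(b) $m=3$, and $C_1$ is a halfspace;*
* *(c) the closures of the $C_i$ are pairwise disjoint.*

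*Then the subsets of $\mathbb N^k$ that are projections of sets (1) are exactly the recursively enumerable ones.*

*Moreover, there are fixed $n$, $P$ and $C_1,\dots,C_m$ satisfying the restriction such that no algorithm decides, given $t\in\mathbb N$, whether (1) contains a point with $z_1=t$. When such a point exists, its least possible norm is not bounded by any computable function of $t$.*

*Proof.* Membership in (1) is decidable, so its projections are recursively enumerable. The converse is Theorem 11, 14 or 16, respectively.

For the second part, represent a recursively enumerable set $E\subseteq\mathbb N$ that is not recursive. An algorithm would decide membership in $E$. A computable bound would give such an algorithm by exhaustive search. ∎

The same argument applied to Theorem 15, with objective $-F$, gives the following.

**Corollary 18 (Concave Integer Minimization).** *In some fixed dimension, it is undecidable whether a rational function that is concave on a polyhedron with real algebraic coefficients takes a value at most $0$ at an integer point of that polyhedron.*

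Theorem 17 also separates the two kinds of constraints as modeling tools. The primes have no mixed-integer convex formulation [20], but they have an integer formulation with three reverse convex constraints.

## 8 Conclusions and future work

With a rational polyhedron, one removed set is tractable in fixed dimension and three are undecidable. The case of two remains open, and Proposition 5 shows what a positive answer would entail. We have also made no attempt to minimize the dimension in Theorem 17.

A further question concerns a fixed convex semialgebraic cone $K$, with constraints $A_i\mathbf z+\mathbf b_i\notin\operatorname{int}K$ over a rational polyhedron. If $K$ is polyhedral, the feasible region is a finite union of polyhedra and [3] applies. For the second-order cone, the problem is undecidable. We conjecture that it is undecidable for every full-dimensional $K$ that is closed and not polyhedral.
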